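# Identifying Aleatoric Uncertainty in the Treatment Effect under Hidden Common Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the treatment effect (VTE) depends on the covariance of two outcomes that are never observed together. Existing identification results fix their dependence by assumption or learn it from auxiliary data. We show that, for bounded outcomes, the two marginal distributions generically reveal it. Suppose the potential outcomes depend linearly on independent hidden causes, whose number, distributions and coefficients are unknown, and have uncorrelated residuals. Then their covariance is an explicit sum over the complex zeros of two observable moment generating functions. With independent residuals, the same zeros identify the entire joint distribution. Under additive unobserved confounding, they identify the conditional variance of the effect even though its mean is not identified. We give a consistent estimator, prove a polynomial rate on regular classes, and show that this rate is minimax optimal up to logarithms over a range of such classes.

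## 1 Introduction

A randomized trial reveals the distribution of the outcome under treatment and under control. It does not directly reveal how the two outcomes are paired within an individual. This pairing determines how much the treatment effect varies and how many people are harmed.

Xu and Mazaheri (2026) proposed the VTE and its conditional version (CVTE) as measures of this aleatoric uncertainty. They identify both under ignorability, assuming that the potential outcomes are uncorrelated given the covariates. Their motivating example is a vaccine whose effect depends on an unrecorded viral strain. However, a strain that affects both the vaccinated and the unvaccinated outcome generally makes the two correlated. The usual remedy is to collect proxies for the hidden cause.

We show that proxies are generically unnecessary when hidden causes act linearly. The moment generating function of a bounded random variable has complex zeros. Adding independent noise leaves these zeros in place, and rescaling moves each of them along its line through the origin. A cause shared by the two potential outcomes therefore produces zeros on the same lines in both arms. If no other zeros line up, we obtain

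$$\operatorname{Cov}\big[Y^{(0)},Y^{(1)}\big]=-\sum_{(z,w)}\frac1{zw},$$

where $z$ ranges over zeros of the control arm, $w$ over zeros of the treated arm, and only pairs with a real ratio are kept.

We extend this formula to the joint distribution of the potential outcomes, and to settings where ignorability fails. We also show that it is statistically stable. With $n$ observations per arm, the VTE can be estimated at rate $n^{-\min\{1/2,\,1/(\alpha+\kappa)\}}$ up to logarithms, where $\alpha$ measures the decay of the moment generating functions and $\kappa$ the separation of their zeros. We prove a matching lower bound for every $\alpha>3$ and $\kappa\ge1$.

Section 2 reviews related work and Section 3 introduces the model. Sections 4 and 5 treat identification and estimation. All proofs are in the appendix.

## 2 Related Works

**Restrictions on the coupling.** Identification is known under uncorrelated potential outcomes (Xu and Mazaheri, 2026), monotonicity (Kawakami and Tian, 2025), and independence of the effect from the control outcome (Heckman et al., 1997). Each specifies the form of dependence in advance. Without restrictions, only bounds are available (Ji et al., 2023; Lin et al., 2025).

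**Latent variables and proxies.** Carneiro et al. (2003) identify linear factor models for potential outcomes using auxiliary measurements. Shin (2024) uses two proxies and permits nonlinear dependence on the latent variable. Mazaheri et al. (2025) use proxies to recover the effects within latent classes. We retain linearity, but observe only one scalar outcome per individual.

**Unpaired data.** The closest earlier result is that of Sturma et al. (2023). They recover a joint distribution from multivariate marginals by separating the sources in each domain and matching them by distribution. We borrow the principle that a generic source can be recognized across unpaired samples. Their mixing matrices must have full column rank, which for a scalar outcome permits one source and no noise. We allow any finite number of sources, together with unknown noise.

**Zeros and deconvolution.** Studying convolution factors through complex zeros is classical (Linnik and Ostrovskii, 1977). The absence of common zeros is a standard condition in blind channel identification (Xu et al., 1995), and we use that idea in Theorem 3(ii). Gassiat et al. (2022) use entire characteristic functions to remove unknown noise from *paired* observations.

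## 3 Problem Setting

Let $A\in\{0,1\}$ be the treatment and $X$ the covariates, with $0<P(A=1\mid X)<1$. The potential outcomes $Y^{(0)},Y^{(1)}$ lie in $[-R,R]$, and we observe $Y=Y^{(A)}$. Statements conditional on $X=x$ are meant for almost every $x$.

**VTE definition.** Put $\Delta=Y^{(1)}-Y^{(0)}$. Following Xu and Mazaheri (2026), define $\mathrm{VTE}=\operatorname{Var}[\Delta]$ and $\mathrm{CVTE}(v)=\operatorname{Var}[\Delta\mid V=v]$, and write

$$f_a(x)=\mathbb E[Y\mid A=a,X=x],\qquad g_a(x)=\mathbb E[Y^2\mid A=a,X=x].$$

**Assumption 1 (Ignorability).** $(Y^{(0)},Y^{(1)})\perp A\mid X$.

**Assumption 2 (Hidden common causes).** Given $X=x$,

$$Y^{(a)}=H_a+\varepsilon_a,\qquad H_a=\sum_{j=1}^J\lambda_{aj}S_j,\qquad a\in\{0,1\}.$$

The $\lambda_{aj}$ are nonzero real numbers, the $S_j$ are centered and nondegenerate, and $S_1,\dots,S_J,(\varepsilon_0,\varepsilon_1,A)$ are mutually independent. The number $J\ge0$, the coefficients and all distributions are unknown and may vary with $x$.

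A cause of only one potential outcome is part of the corresponding residual $\varepsilon_a$. All the variables are bounded, since they are independent summands of a bounded variable.

The model of Xu and Mazaheri is the case $J=0$ with uncorrelated residuals. Constant effects and effects independent of $Y^{(0)}$ have $J=1$. Linear structural equations among hidden variables, with coefficients changed by treatment, also take this form when written in terms of their independent noises.

**Motivating example.** Let $S\sim\mathrm{Bernoulli}(1/3)$ indicate a hidden strain, and let

$$Y^{(0)}=S+\varepsilon_0,\qquad Y^{(1)}=2S+\varepsilon_1,$$

with independent $\varepsilon_0\sim\mathrm{Bernoulli}(1/4)$ and $\varepsilon_1\sim\mathrm{Bernoulli}(1/6)$. The true VTE is $79/144$. Assuming uncorrelated potential outcomes gives $207/144$.

The moment generating function of $S$ vanishes at $\zeta_k=\log2+(2k+1)\pi i$ for $k\in\mathbb Z$. For the residuals, $\log 2$ is replaced by $\log3$ and $\log5$. Hence the only zeros of the two arms with a real ratio are the pairs $(\zeta_k,\zeta_k/2)$. They give $-\sum_k2/\zeta_k^2=4/9$, which is exactly the missing covariance.

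## 4 Identification

For $z\in\mathbb C$, define the observable moment generating function (MGF)

$$M_a(z)=\mathbb E[e^{zY}\mid A=a,X=x].$$

Let $F_j$ be the MGF of $S_j$ given $X=x$, and let $N_a(z)=\mathbb E[e^{z\varepsilon_a}\mid A=a,X=x]$. Assumption 2 gives

$$M_a(z)=N_a(z)\prod_{j=1}^JF_j(\lambda_{aj}z).\tag{1}$$

We call two nonzero complex numbers *aligned* if their ratio is real.

**Assumption 3 (No accidental alignment).** No zero of one of $F_1,\dots,F_J,N_0,N_1$ is aligned with a zero of another, and no $F_j$ has two distinct aligned zeros.

This condition is generic. To *tilt* a distribution by $t$ is to reweight it by $e^{ty}$ and normalize.

**Proposition 1.** Take any $J+2$ compactly supported distributions and tilt the $k$-th by $t_k$. Their MGFs satisfy Assumption 3 for all $t\in\mathbb R^{J+2}$ outside a countable union of hyperplanes.

Let $\mathcal A(x)$ be the collection of aligned pairs $(z,w)$ with $M_0(z)=M_1(w)=0$, each repeated according to the multiplicity of $z$. Define the observable quantity

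$$\Gamma(x)=-\sum_{(z,w)\in\mathcal A(x)}\frac1{zw}.$$

**Theorem 2.** Let Assumptions 1–3 hold. Then the series for $\Gamma$ converges absolutely, and the following statements are true.

(i) If $\operatorname{Cov}[\varepsilon_0,\varepsilon_1\mid X]=0$, then $\operatorname{Cov}[Y^{(0)},Y^{(1)}\mid X]=\Gamma(X)$ and

$$\mathrm{VTE}=\mathbb E_X\big[g_1+g_0-2f_1f_0-2\Gamma\big]-\big(\mathbb E_X[f_1-f_0]\big)^2.\tag{2}$$

If $V\perp(Y^{(0)},Y^{(1)})\mid X$, conditioning both expectations on $V=v$ gives $\mathrm{CVTE}(v)$.

(ii) If $\varepsilon_0\perp\varepsilon_1\mid X$, the joint distribution of the potential outcomes is identified. For real $s,t$,

$$\mathbb E\big[e^{sY^{(0)}+tY^{(1)}}\mid X=x\big]=M_0(s)M_1(t)\prod_{(z,w)\in\mathcal A(x)}\Big(1-\frac{st}{(z-s)(w-t)}\Big).\tag{3}$$

Formula (2) is that of Xu and Mazaheri with the correction $-2\Gamma$. Formula (3) identifies the probability of harm, as well as the higher moments that they leave for future work.

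We next remove ignorability. Write $\Phi(u)=(1-u)e^u$.

**Theorem 3.** Under Assumption 2, the distribution of $\Delta-\mathbb E[\Delta\mid X]$ given $X$ is identified in each of the following models.

(i) Assumption 3 holds and $\varepsilon_1-\varepsilon_0$ is a function of $X$. The dependence between $\varepsilon_0$ and $A$ is unrestricted. The identified MGF is $\prod_{\mathcal A(x)}\Phi(t/w-t/z)$, and

$$\operatorname{Var}[\Delta\mid X=x]=-\sum_{(z,w)\in\mathcal A(x)}\Big(\frac1w-\frac1z\Big)^2.$$

(ii) We have $\varepsilon_a=U+\xi_a$ and observe a binary variable $V$. Given $X=x$:

- $S_1,\dots,S_J,\xi_0,\xi_1,(U,A,V)$ are mutually independent, and all four values of $(A,V)$ have positive probability;
- for each $a$, the MGFs of $U$ given $(A,V)=(a,0)$ and given $(A,V)=(a,1)$ have no common zero;
- Assumption 3 holds with the MGFs of $\xi_0,\xi_1$ in place of $N_0,N_1$.

In neither model is $\mathbb E[\Delta\mid X]$ identified.

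In both models, the confounder shifts the outcome without modifying the effect. Model (ii) also allows noise specific to each arm. Its variable $V$, such as a study site, need not be an instrument and may affect the outcome through $U$. Without covariates, the theorem identifies the VTE itself.

**Remark.** These assumptions are substantive. Every observed distribution can be reproduced with $J=0$ and independent residuals. Like a faithfulness condition, Assumption 3 rejects that explanation when it needs an exact coincidence.

Neither half of Assumption 3 can simply be dropped. The first distinguishes $Y^{(0)}=Y^{(1)}=S$ from two independent copies of $S$. The second excludes symmetric $S$, for which $(S,S)$ and $(S,-S)$ have equal marginals. The nonidentification example of Xu and Mazaheri is Gaussian, and its MGFs have no zeros.

## 5 Estimation

### 5.1 Preliminary

Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1/8]$, vanishes on $[1/2,\infty)$, and satisfies

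$$\int_0^\infty\frac{1-\chi(t)}{t^2}\,dt=0.\tag{4}$$

Such a function exists because $\chi$ may exceed $1$. Condition (4) cancels the leading bias caused by truncating the series for $\Gamma$.

Take estimates $\hat P_a$ of the distributions $P_a$ of $Y$ given $A=a,X=x$. We require them to be probability distributions on $[-R,R]$, and denote their MGFs by $\hat M_a$. List the zeros of each $\hat M_a$ with multiplicity. For tuning parameters $T,\Lambda,\eta$, join a zero $z$ of $\hat M_0$ to a zero $w$ of $\hat M_1$ if

$$|z|\le T,\qquad \Lambda^{-1}\le|w/z|\le\Lambda,\qquad \operatorname{dist}(z,\mathbb Rw)\le\eta.$$

This graph has finitely many edges. Let $\hat{\mathcal A}$ be a matching in it that maximizes $\sum1/|zw|$, and set

$$\hat\Gamma(x)=-\operatorname{Re}\sum_{(z,w)\in\hat{\mathcal A}}\frac{\chi(|z|/T)}{zw}.\tag{5}$$

### 5.2 VTE Estimator

Consistency requires no quantitative conditions on the hidden causes. Let $W_1$ denote the 1-Wasserstein distance.

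**Theorem 4.** Let Assumptions 2 and 3 hold. Suppose that for some $\gamma>0$ and an independent draw $X$,

$$W_1\big(\hat P_a(\cdot\mid X),P_a(\cdot\mid X)\big)=O_P(n^{-\gamma}),\qquad a\in\{0,1\}.$$

If $\eta=1/\log n$ and $T,\Lambda\to\infty$, then $\mathbb E|\hat\Gamma(X)-\Gamma(X)|\to0$.

To estimate (2) consistently, take any consistent estimator of the Xu–Mazaheri expression and subtract twice the average of $\hat\Gamma$ over a growing held-out sample.

### 5.3 Minimax Rate

We now work within one covariate stratum, with $n$ independent outcomes from each arm. Let $Z_a$ be the zero set of $M_a$. Let $[l_a,r_a]$ be the convex hull of the support of $P_a$, and put

$$h_a(z)=\max\{l_a\operatorname{Re}z,\ r_a\operatorname{Re}z\},$$

so that $|M_a|\le e^{h_a}$. Call $z,w$ *partners* if $(z,w)=(\zeta/\lambda_{0j},\zeta/\lambda_{1j})$ for a zero $\zeta$ of some $F_j$.

For $\alpha\ge0$ and $\kappa,B,L\ge1$, consider the following conditions.

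- **(R1)** $|M_a(z)|\ge L^{-1}e^{h_a(z)}(1+|z|)^{-\alpha}\min\{1,\operatorname{dist}(z,Z_a)\}$ for all $z\in\mathbb C$ and both $a$.
- **(R2)** $B^{-1}\le|\lambda_{1j}/\lambda_{0j}|\le B$ for all $j$.
- **(R3)** If $z\in Z_0$ and $w\in Z_1$ are not partners and $(3B)^{-1}\le|w/z|\le3B$, then $\operatorname{dist}(z,\mathbb Rw)\ge L^{-1}(1+|z|)^{-\kappa}$.

Condition (R1) is an analogue of ordinary smoothness in deconvolution, and it forces the zeros to be simple. Condition (R3) is a quantitative replacement for Assumption 3.

A bound of the form (R1) holds for two-point distributions, and for uniform and bounded symmetric Beta densities by (11) below. Models built from such components generically satisfy all three conditions.

**Proposition 5.** Suppose each distribution in Proposition 1 satisfies a bound of the form (R1) with exponent $\alpha_0$. For almost every tilt and all nonzero coefficients, (R1)–(R3) hold for some $B,L$, with $\kappa=\alpha_0+5$ and $\alpha=(J+1)\alpha_0+J\kappa$.

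The upper bound rests on a deterministic stability result. Its constants depend only on $\alpha,\kappa,B,L,R$ and $\chi$.

**Lemma 6.** Assume Assumption 2 and (R1)–(R3). Let $T\ge2$, $\Lambda=2B$ and $\eta=(2L)^{-1}(3T)^{-\kappa}$. Suppose that $|\hat M_a-M_a|\le\delta e^{h_a}$ on $\{|z|\le4BT\}$ for both $a$. There are $c_0,C>0$ such that $0<\delta\le c_0T^{-\alpha-\kappa}$ implies

$$\big|\hat\Gamma-\operatorname{Cov}[H_0,H_1]\big|\le C(\delta+T^{-2})\log T.$$

The same bound holds for estimating $\operatorname{Var}[H_1-H_0]$ when $1/(zw)$ in (5) is replaced by $(1/w-1/z)^2$.

The lemma does not use ignorability, so its last statement applies to the confounded model of Theorem 3(i).

Let $\mathcal P$ be the class of processes satisfying Assumptions 1 and 2, $\operatorname{Cov}[\varepsilon_0,\varepsilon_1]=0$, and (R1)–(R3). Let $\widehat{\mathrm{VTE}}$ be the sum of the two sample variances minus $2\hat\Gamma$, with $\hat P_a$ the empirical distributions.

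**Theorem 7.** Use the tuning of Lemma 6 with $T=c(n/\log n)^{1/(2\alpha+2\kappa)}$ for a small constant $c$. For all large $n$,

$$\sup_{\mathcal P}\mathbb E\big|\widehat{\mathrm{VTE}}-\mathrm{VTE}\big|\le C(\log n)^{3/2}\,n^{-\min\{\frac12,\frac1{\alpha+\kappa}\}}.$$

Conversely, if $\alpha>3$ and $L\ge L_0(\alpha,\kappa,B,R)$, there is $c'>0$ such that, for all large $n$,

$$\inf_{\hat v}\sup_{\mathcal P}\mathbb E|\hat v-\mathrm{VTE}|\ge c'n^{-\frac1{\alpha+\kappa}},$$

where the infimum is over all estimators. The lower bound already holds with $J=1$, unit coefficients and independent residuals.

**Remark.** Lemma 6 also controls misspecification. Suppose the true potential outcomes differ from those of a process in $\mathcal P$ by at most $b$, through arbitrary nonlinearities or interactions. If $bT\le1$, their arm distributions satisfy the MGF bound in the lemma with $\delta=O(bT)$. Taking $T$ to be a small multiple of $b^{-1/(\alpha+\kappa+1)}$ gives a population error of order $b^{\min\{2,\alpha+\kappa\}/(\alpha+\kappa+1)}\log(1/b)$.

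## 6 Conclusion

For bounded outcomes, the contribution of linear hidden causes can generically be recovered from the two marginal distributions. This identifies the VTE, the CVTE and the distribution of the treatment effect without proxies. The centered conditional distribution of the effect remains identified under additive hidden confounding.

Our rate analysis leaves a logarithmic gap, and the matching lower bound requires $\alpha>3$. For continuous covariates we prove consistency but not a sharp rate. We have not studied empirical performance.

## Appendix: Theoretical Results

Sums and products over zeros count multiplicities. Positive constants $c,C$ may change from line to line.

### A.1 Zeros of a moment generating function

**Lemma 8.** Let $M$ be the MGF of a random variable $Q\in[-R,R]$. Every zero $\zeta$ satisfies $|\operatorname{Im}\zeta|\ge\pi/(2R)$. There are at most $eR\rho$ zeros of modulus at most $\rho$, and

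$$\sum_{|\zeta|\ge\rho}|\zeta|^{-2}\le\frac{2eR}\rho,\qquad M(z)=e^{z\mathbb EQ}\prod_\zeta\Phi(z/\zeta).$$

*Proof.* If $|\operatorname{Im}z|<\pi/(2R)$, then $\operatorname{Re}e^{zQ}>0$, so $M(z)\ne0$. Since $M(0)=1$ and $|M(z)|\le e^{R|z|}$, Jensen's formula on the disc of radius $e\rho$ bounds the number of zeros. Integration by parts gives the tail bound. Hadamard's theorem for entire functions of order at most one gives $M(z)=e^{b_0+b_1z}\prod\Phi(z/\zeta)$. Evaluating $M$ and $M'$ at zero determines the exponential factor. ∎

### A.2 Proofs of Theorems 2 and 3

Condition on $X=x$. By Assumption 2 and Lemma 8,

$$\mathbb Ee^{sH_0+tH_1}=\prod_jF_j(\lambda_{0j}s+\lambda_{1j}t)=\prod_{\text{partners}}\Phi\Big(\frac sz+\frac tw\Big).\tag{6}$$

Since $\log\Phi(u)=-u^2/2+O(u^3)$, we obtain the absolutely convergent series

$$\operatorname{Cov}[H_0,H_1]=-\sum_{\text{partners}}\frac1{zw},\qquad \operatorname{Var}[H_1-H_0]=-\sum_{\text{partners}}\Big(\frac1w-\frac1z\Big)^2.\tag{7}$$

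Now suppose Assumption 3 holds. Partners are aligned. Conversely, take a line through the origin containing zeros of both $M_0$ and $M_1$. Only one of $F_1,\dots,F_J,N_0,N_1$ vanishes on this line. By (1) it must be some $F_j$, which then has a single distinct zero $\zeta$ there. The only zeros of $M_0$ and $M_1$ on the line are thus $\zeta/\lambda_{0j}$ and $\zeta/\lambda_{1j}$, both with the multiplicity of $\zeta$. Hence $\mathcal A(x)$ is exactly the collection of partners.

**Theorem 2(i).** Independence gives

$$\operatorname{Cov}[Y^{(0)},Y^{(1)}]=\operatorname{Cov}[H_0,H_1]+\operatorname{Cov}[\varepsilon_0,\varepsilon_1]=\Gamma.$$

By ignorability, $\mathbb E[\Delta\mid X]=f_1-f_0$ and $\mathbb E[\Delta^2\mid X]=g_1+g_0-2f_1f_0-2\Gamma$. Average over $X$, or over $X$ given $V=v$.

**Theorem 2(ii).** Ignorability gives $M_a(s)=\mathbb Ee^{sH_a}\,\mathbb Ee^{s\varepsilon_a}$. With independent residuals, (6) shows that the joint MGF divided by $M_0(s)M_1(t)$ is the product of the factors

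$$\frac{\Phi(s/z+t/w)}{\Phi(s/z)\Phi(t/w)}=1-\frac{st}{(z-s)(w-t)}.$$

The denominators do not vanish because no zero is real.

**Theorem 3(i).** Here $\Delta-\mathbb E[\Delta\mid X]=H_1-H_0$, so (6) and (7) give the result.

**Theorem 3(ii).** The MGF of $Y$ given $(A,V)=(a,v)$ is the MGF of $H_a+\xi_a$ multiplied by that of $U$ given $(a,v)$. The latter factors have no common zero for $v=0,1$. The common zeros of the two observable MGFs, each with the smaller multiplicity, are therefore exactly those of the MGF of $H_a+\xi_a$.

By Lemma 8, they identify the centered distribution of $H_a+\xi_a$. Applying (3) to these two centered distributions identifies their joint distribution. Their difference is $\Delta-\mathbb E[\Delta\mid X]$.

**Nonidentification of the mean.** Take a process whose potential outcomes stay away from $\pm R$. For small $b$, replace $(\varepsilon_0,\varepsilon_1)$ by $(\varepsilon_0+bA,\ \varepsilon_1+bA-b)$. In model (ii), this replaces $U$ by $U+bA$ and $\xi_1$ by $\xi_1-b$. The observed data and all assumptions are preserved, but $\Delta$ decreases by $b$. ∎

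### A.3 Proofs of Propositions 1 and 5

Tilting by $t_k$ moves each zero $\zeta$ of the $k$-th MGF to $\zeta-t_k$. Take zeros $\zeta=u+iy$ and $\zeta'=u'+iy'$ of the $k$-th and $l$-th MGFs, with $\zeta\ne\zeta'$ if $k=l$. By Lemma 8, $|y|,|y'|\ge c$. The tilted zeros are aligned exactly when

$$D(t):=y(u'-t_l)-y'(u-t_k)=0.$$

If $k\ne l$, this is a nontrivial affine equation in each of $t_k,t_l$. If $k=l$, then

$$D(t)=(y-y')(u-t_k)-y(u-u'),\tag{8}$$

which is not identically zero. There are countably many pairs, so Proposition 1 follows.

For Proposition 5, restrict $t$ to a bounded box and put $\rho=2+\max\{|\zeta|,|\zeta'|\}$. We claim that, for large $\rho$,

$$\operatorname{Leb}\{t:|D(t)|\le\rho^{-\alpha_0-4}\}\le C\rho^{-3}.\tag{9}$$

For $k\ne l$, this follows from $|y|\ge c$.

For $k=l$, write $F$ for the MGF and $h$ for its support function as in (R1). We have $|F'(\zeta)|\ge ce^{h(\zeta)}\rho^{-\alpha_0}$, while $|F''|\le Ce^{h(\zeta)}$ on the unit disc around $\zeta$. Hence $|\zeta-\zeta'|\ge c\rho^{-\alpha_0}$. If $|y-y'|\le c_1|\zeta-\zeta'|/\rho$ for a small enough $c_1$, then (8) gives $|D|\ge c|\zeta-\zeta'|$ throughout the box, and the set in (9) is empty. Otherwise the slope in (8) has modulus at least $c\rho^{-\alpha_0-1}$. This proves (9).

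There are $O(4^m)$ pairs with $\rho\le2^m$, so the bounds (9) are summable. By Borel–Cantelli and Proposition 1, almost every $t$ satisfies $|D(t)|\ge c(t)\rho^{-\alpha_0-4}$ for all pairs. Consequently,

$$\operatorname{dist}\big(\zeta-t_k,\mathbb R(\zeta'-t_l)\big)=\frac{|D(t)|}{|\zeta'-t_l|}\ge c\rho^{-\kappa},\qquad\kappa=\alpha_0+5.$$

Choose $B$ to satisfy (R2). Rescaling by the finitely many coefficients then gives (R3).

The same bound shows that zeros of different factors in (1), lying within distance one of a point $z$, are at least $c(1+|z|)^{-\kappa}$ apart. At most one of the $J+1$ factors therefore has a zero closer to $z$ than half that distance. Each factor satisfies (R1) with exponent $\alpha_0$, since tilting and rescaling only change its constant. Support functions add under convolution, so multiplying these bounds gives (R1) with $\alpha=(J+1)\alpha_0+J\kappa$. ∎

### A.4 Proof of Theorem 4

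Give an edge $(z,w)$ weight $1/|zw|$. By Lemma 8 and Cauchy–Schwarz, every matching between zeros of two MGFs on $[-R,R]$ has total weight at most $C$. Moreover, its edges with an endpoint of modulus at least $\rho$ have total weight at most $C\rho^{-1/2}$.

In particular, $\hat\Gamma$ and $\Gamma$ are uniformly bounded. By dominated convergence along subsequences, it suffices to prove $\hat\Gamma\to\Gamma$ for fixed $x$ and deterministic inputs with $W_1(\hat P_a,P_a)\le n^{-\gamma/2}$.

Fix $\rho$ such that neither $M_a$ vanishes on $|z|=\rho$. On the enclosed disc, $\hat M_a-M_a=O(n^{-\gamma/2})$. By Rouché's theorem, the estimated zeros in the disc eventually form clusters around the true zeros. A zero of multiplicity $m$ has a cluster of $m$ points and radius $O(n^{-\gamma/(2m)})=o(\eta)$. For large $n$, two estimated zeros in the disc are thus joined exactly when their true zeros are partners.

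Consider partners with $|z|+|w|<\rho/2$. Their clusters have equal size. If they are not fully matched to each other, there are points $\hat z,\hat w$ in the two clusters whose mates, if any, lie outside the disc. Removing those edges and adding $(\hat z,\hat w)$ increases the weight by at least

$$\frac1{|\hat z\hat w|}-\frac1{\rho|\hat z|}-\frac1{\rho|\hat w|}>0.$$

This contradicts maximality.

The contributions of these finitely many pairs therefore converge to their true values. Every other edge of $\hat{\mathcal A}$ or $\mathcal A(x)$ has an endpoint of modulus at least $\rho/5$. Hence $\limsup|\hat\Gamma-\Gamma|\le C\rho^{-1/2}$. Let $\rho\to\infty$. ∎

### A.5 Proof of Lemma 6 and the upper bound

**Step 1: the graph recovers the partners.** Put $r=L\delta(1+4BT)^\alpha$. Choose $c_0$ so small that $r\le\min\{1,1/R,\eta/B\}/100$. By (R1), every zero $\hat u$ of $\hat M_a$ with $|\hat u|\le4BT$ satisfies

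$$\operatorname{dist}(\hat u,Z_a)\le L\delta(1+|\hat u|)^\alpha\le r.\tag{10}$$

We use two observations.

- All true and estimated zeros have modulus at least $\pi/(2R)$. Suppose $|w/z|\in[(2B)^{-1},2B]$ for two such zeros, and move each by at most $4r$. Then $|w/z|$ changes by a factor less than $3/2$, and $\operatorname{dist}(z,\mathbb Rw)$ changes by at most $4r+8r|z|/|w|\le20Br<\eta$.
- By (R3), true zeros with $|z|\le T+2$, $|w/z|\in[(3B)^{-1},3B]$ and $\operatorname{dist}(z,\mathbb Rw)<2\eta$ are partners.

Together with (10), these show that every edge lies within $r$, in each coordinate, of a pair of partners.

Conversely, take partners $(z,w)$ with $|z|\le T+1$. Since zeros are simple, each has only one partner. The two observations then imply that no other point of $Z_0$ is within $4r$ of $z$, and likewise for $w$ in $Z_1$.

On the circles of radius $2r$ around $z$ and $w$, (R1) gives $|M_a|\ge2\delta e^{h_a}$. By Rouché's theorem, each circle encloses exactly one estimated zero. Call these $\hat z$ and $\hat w$. By (R2) and the first observation, they are joined whenever $|\hat z|\le T$. The graph is therefore itself a matching, consisting precisely of these edges.

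**Step 2: displacement of the zeros.** By (10) and (R2), $|\hat z-z|+|\hat w-w|\le C\delta|z|^\alpha$. The summand in (5) has gradient $O(|z|^{-3})$ near $(z,w)$, and it vanishes for $|z|\ge T/2$. Summing over dyadic annuli with Lemma 8 gives

$$\Big|\hat\Gamma+\sum_{\text{partners}}\frac{\chi(|z|/T)}{zw}\Big|\le C\delta\sum_{z\in Z_0,\ |z|\le T+1}|z|^{\alpha-3}\le C\delta(1+T^{\alpha-2})\log T.$$

Since $\delta T^\alpha\le c_0$, this is at most $C(\delta+T^{-2})\log T$.

**Step 3: truncation.** Let $G(z)=(1-\chi(|z|/T))/z^2$, with $G(0)=0$. By (7), the remaining error is at most

$$B\sum_j\Big|\sum_{z:\,F_j(\lambda_{0j}z)=0}G(z)\Big|.$$

Let $h^{(j)}$ be the support function of $\lambda_{0j}S_j$, defined as $h_a$ is, and set

$$\ell_j(z)=h^{(j)}(z)-\log|F_j(\lambda_{0j}z)|\ge0.$$

The corresponding function for $N_0$ is also nonnegative. Thus (1) and (R1) give

$$\sum_j\ell_j(z)\le h_0(z)-\log|M_0(z)|\le\log L+\alpha\log(1+|z|)+\sum_{u\in Z_0}\log^+\frac1{|z-u|}.$$

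By Lemma 8, the area integral of $\sum_j\ell_j$ over $|z|\le\rho$ is at most $C\rho^2\log\rho$ for $\rho\ge2$.

In the sense of distributions, $\nabla^2\log|F_j(\lambda_{0j}z)|$ is $2\pi$ times the counting measure of the zeros. Also, $\nabla^2h^{(j)}$ is $d_j$ times length measure on the imaginary axis, where $d_j$ is the diameter of the support of $\lambda_{0j}S_j$. Testing against $G$ gives

$$2\pi\sum_{z:\,F_j(\lambda_{0j}z)=0}G(z)=d_j\int_{\mathbb R}G(it)\,dt-\int_{\mathbb C}\ell_j\,\nabla^2G.$$

To justify this, multiply $G$ by a smooth cutoff at radius $\rho>T$. The additional Laplacian is $O(\rho^{-4})$ on $\rho\le|z|\le2\rho$, so its integral against $\ell_j$ tends to zero. The other terms converge absolutely.

The integral along the imaginary axis vanishes by (4). Since $z^{-2}$ is harmonic away from zero, $\nabla^2G$ is supported on $T/8\le|z|\le T/2$, where it is $O(T^{-4})$. Summing over $j$ bounds the truncation error by $CT^{-2}\log T$.

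For the last statement of the lemma, Step 2 is unchanged. In Step 3, the coefficient $\lambda_{1j}/\lambda_{0j}$ of $z^{-2}$ becomes $(\lambda_{1j}/\lambda_{0j}-1)^2$, which is also bounded. ∎

**Upper bound in Theorem 7.** In arm $a$, the variable $e^{zY-h_a(z)}$ has modulus at most one and is $2R$-Lipschitz in $z$. Apply Hoeffding's inequality on a $1/n$-net of $\{|z|\le n\}$. With probability at least $1-1/n$, the MGF bound of Lemma 6 holds with $\delta=C\sqrt{\log n/n}$.

For the stated $T$, the lemma gives

$$|\hat\Gamma-\operatorname{Cov}[H_0,H_1]|\le C(\log n)\Big(\frac{\log n}n\Big)^{\min\{1/2,\,1/(\alpha+\kappa)\}}.$$

On the exceptional event, $\hat\Gamma$ is bounded, as shown in A.4. The sample variances have expected error $O(n^{-1/2})$. ∎

### A.6 Proof of the lower bound

We transfer one conjugate pair of zeros from the shared cause to both residuals. This changes the VTE without changing either marginal. We then displace that pair in one arm just enough to restore (R3).

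By rescaling, we may take $R=2$. We do not center the shared cause, since its mean can be moved into the residuals.

**Step 1: the first process.** For $p\ge0$, let $b_p(z)=\int_{-1}^1e^{zy}(1-y^2)^p\,dy$. This is a constant multiple of $z^{-p-1/2}I_{p+1/2}(z)$, where $I$ is the modified Bessel function. Its zeros are simple and purely imaginary. As $|z|\to\infty$ with $\operatorname{Re}z\ge-1$ and $\operatorname{Im}z\ge0$,

$$b_p(z)=C_pz^{-p-1}e^z\big(1+e^{i\pi(p+1)}e^{-2z}+O(1/|z|)\big)$$

(Watson, 1944, Chapters 7 and 15). By symmetry and Rouché's theorem, the zeros are uniformly separated, and

$$|b_p(z)|\asymp e^{|\operatorname{Re}z|}(1+|z|)^{-p-1}\min\{1,\operatorname{dist}(z,b_p^{-1}(0))\}.\tag{11}$$

Outside small discs of fixed radius around the zeros, (11) follows from the expansion. Inside the disc around $\zeta$, apply the maximum and minimum principles to $b_p(z)/(z-\zeta)$.

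Set $p=\alpha-2>1$. Let $Y^{(a)}=S+\varepsilon_a$, where $S,\varepsilon_0,\varepsilon_1$ are independent and supported on $[-1,1]$. Give $S$ density proportional to $e^{-y}$, and $\varepsilon_a$ density proportional to $e^{-t_ay}(1-y^2)^p$.

The MGF $F$ of $S$ has zeros $1+\pi ik$ for $k\ne0$, and the zeros of $N_a$ have real part $t_a$. By the argument for Proposition 1, we can fix $t_0>5B$ and $t_1>5Bt_0$ so that Assumption 3 holds. Each $Z_a$ is uniformly separated, and (11) gives

$$|M_a(z)|\asymp\Omega(z)\min\{1,\operatorname{dist}(z,Z_a)\},\qquad\Omega(z)=e^{2|\operatorname{Re}z|}(1+|z|)^{-\alpha}.\tag{12}$$

Thus (R1) and (R2) hold.

For (R3), take $z=u+iy\in Z_0$ and $w=u'+iy'\in Z_1$ in the wider range $|w/z|\in[(4B)^{-1},4B]$. We have $\operatorname{dist}(z,\mathbb Rw)=|uy'-u'y|/|w|$.

- **(a)** If $(u,u')\ne(1,1)$, one of $u/u'$ and $u'/u$ exceeds $5B$. The distance is at least $\big|u-u'|z|/|w|\big|-o(1)\ge c$ as $|z|\to\infty$. The finitely many remaining pairs are not aligned. So the distance is bounded below by a positive constant.
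- **(b)** If $u=u'=1$ and $z\ne w$, the distance is at least $\pi/(4B|z|)$.

Since $\kappa\ge1$, this process belongs to $\mathcal P$ for large $L$.

**Step 2: transferring the zeros.** Let $K$ be a large integer and $\tau=\pi K$. Put

$$\omega=1+i\tau,\qquad q(z)=\Big(1-\frac z\omega\Big)\Big(1-\frac z{\bar\omega}\Big)=\frac{(z-1)^2+\tau^2}{1+\tau^2}.$$

Direct integration shows that $\tilde F=F/q$ is the MGF of the density on $[-1,1]$ proportional to $e^{-y}(1-(-1)^K\cos\tau y)$.

Let $\varphi_a(y)=e^{(1-t_a)y}(1-y^2)^p$. Two integrations by parts show that $N_aq$ is the transform of a positive multiple of $e^{-y}(\varphi_a+\tau^{-2}\varphi_a'')$. Since $p>1$, the function $\varphi_a''$ is integrable and positive near $\pm1$. Hence, for large $K$, $N_aq$ is the MGF of a probability density supported on $[-1,1]$. This density is bounded below on $[-1/2,1/2]$, uniformly in $K$.

**Step 3: displacing the zeros.** Let $\psi$ be a smooth real function supported on $[-1/2,1/2]$ with integral one, and let $\Psi(z)=\int e^{zy}\psi(y)\,dy$. Put $\sigma=c_1\tau^{-\kappa}$ for a small constant $c_1$. For a complex $\theta$ with $|\theta|=\sigma\tau^{-\alpha}$, define

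$$\Theta(z)=\frac z\tau\big(\theta\Psi(z-\omega)+\bar\theta\Psi(z-\bar\omega)\big).$$

This is the transform of $-\frac2\tau\frac d{dy}\operatorname{Re}(\theta e^{-\omega y}\psi(y))$. That function is supported on $[-1/2,1/2]$, has integral zero, and is $O(|\theta|)$. Hence $N_1q+\Theta$ is an MGF for large $K$.

Our second process has unit coefficients and independent components with MGFs $\tilde F$, $N_0q$ and $N_1q+\Theta$. Its observable MGFs are

$$\tilde M_0=M_0,\qquad\tilde M_1=M_1+\tilde F\Theta.$$

We first check (R1). Smoothness of $\psi$ gives $|\Psi(z)|\le Ce^{|\operatorname{Re}z|}(1+|z|)^{-\alpha-1}$. Also, $1+|z|\le C\tau(1+|z-\omega|)$, and likewise for $\bar\omega$. Since $|\tilde F(z)|\le e^{|\operatorname{Re}z|}$, we obtain

$$|\tilde F\Theta|\le C\sigma\Omega\quad\text{on }\mathbb C.\tag{13}$$

By (12), (13) and Rouché's theorem, $\tilde M_1$ has exactly one zero within $C\sigma$ of each point of $Z_1$, and no others. Outside small discs of fixed radius around $Z_1$, we have $|\tilde M_1|\ge c\Omega$. Inside each disc, divide by the linear factor of its zero and apply the minimum principle. This proves (R1) with a constant independent of $K$.

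Let $\tilde\omega$ be the zero near $\omega$. By (12), (13) and Cauchy's estimates,

$$0=M_1'(\omega)(\tilde\omega-\omega)+\tilde F(\omega)\Theta(\omega)+O(\sigma^2\tau^{-\alpha}).$$

Here $|M_1'(\omega)|\asymp\tau^{-\alpha}$, $|\tilde F(\omega)|=|F'(\omega)/q'(\omega)|\asymp1$ and $\Theta(\omega)=i\theta(1+o(1))$. Choose the argument of $\theta$ so that $i\theta\tilde F(\omega)/M_1'(\omega)$ is real. Then $\tilde\omega-\omega$ is a real number of modulus $\asymp\sigma$, plus $o(\sigma)$. Therefore

$$\operatorname{dist}(\omega,\mathbb R\tilde\omega)\ge c\sigma=cc_1\tau^{-\kappa}.$$

This proves (R3) for $(\omega,\tilde\omega)$ and its conjugate.

Every other non-partner pair covered by (R3) comes from case (a) or (b), with its distance changed by $O(\sigma)$. The bound in (a) survives for large $K$. In (b), the zero $w$ moves only if $w\in\{\omega,\bar\omega\}$, because all the other zeros of $F$ are zeros of $\tilde F$. In that case $|z|\asymp\tau$ and $\sigma\le c_1/\tau$, so the bound survives for small $c_1$. The second process thus belongs to $\mathcal P$, with $L$ independent of $K$.

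**Step 4: testing.** The control distributions of the two processes are equal. The treated distributions are the convolutions of one common distribution with those whose MGFs are $N_1q$ and $N_1q+\Theta$. By the density lower bound in Step 2 and data processing, their chi-squared divergence is at most

$$C|\theta|^2\le C\tau^{-2(\alpha+\kappa)}.$$

Take $K=\lceil n^{1/(2\alpha+2\kappa)}\rceil$. The Kullback–Leibler divergence between the two experiments is then bounded.

In each process, the VTE is the sum of the residual variances. The two values therefore differ by

$$2(\log q)''(0)+O(|\theta|)=\frac{4(\tau^2-1)}{(\tau^2+1)^2}+o(\tau^{-2})\asymp n^{-1/(\alpha+\kappa)}.$$

By Le Cam's two-point inequality, bounded Kullback–Leibler divergence forces every estimator to have expected error at least a constant multiple of this difference under one of the two processes. ∎
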